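# Finding the regulators of a gene with little memory: exact thresholds and the factor π ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gene-network test problem of Braunstein, Pagnani, Weigt and Zecchina at finite connectivity. A fixed number $k$ of regulators is hidden among $N\to\infty$ genes, and $M=\alpha\ln N$ patterns with independent unbiased binary inputs are observed. For every regulatory rule and all but finitely many $\alpha$, we determine exactly which regulators can be found by algorithms that sweep over the genes $N^{o(1)}$ times with $N^{o(1)}$ bits of memory. This class contains pair-correlation ranking, and belief propagation with $N^{o(1)}$ iterations and bits of precision. The lower bound is unconditional, and a model-free algorithm attains it in $O(N\ln N)$ operations. For every noiseless threshold rule, with arbitrary real couplings, this algorithm needs asymptotically at most $\pi\ln2\approx2.18$ times as many patterns as an estimator with unlimited resources. The constant is sharp. With additive log-concave noise, in particular Gaussian noise, the ratio is bounded by an absolute constant. Pair correlations can lose a factor exponential in $k$.

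## I. Introduction

A gene is typically controlled by a few transcription factors, which have to be picked out of thousands of candidates. Expression patterns are expensive, and trying all combinations of candidates is impractical. One therefore wants to know how many patterns a fast method needs, and how many a better method could save.

Braunstein, Pagnani, Weigt and Zecchina [1] studied this question for a threshold rule with heterogeneous couplings and Gaussian noise. With a replica calculation they found that belief propagation (BP), which treats the regulators jointly, outperforms pair correlations. They noted that a bounded number of regulators is the natural scaling, but for technical reasons took this number proportional to $N$. Their work leaves three questions:

- How much can be gained over pair correlations at finite connectivity?
- Could another message-passing scheme, or a better choice of temperature and diluting field, gain more?
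- How far are such methods from the best possible inference?

Several parts of the picture are known. The thresholds for optimal inference and for testing each input separately come from the theory of screening experiments [2–4]. Greedy selection by conditional information is standard [5], and is related to successive decoding [6]. Bounds up to constant or larger factors exist for sparse threshold functions [7] and, with Gaussian inputs, for sparse binary regression [8]. Message passing with sublinear sparsity and Gaussian inputs is analysed in [9]. Evidence for a *hard phase*, where inference is possible but fast methods fail, comes from the geometry of the likelihood [10], and from the optimality of message passing among first-order methods with a bounded number of iterations when $M\propto N$ [11].

Here we answer the three questions for the independent unbiased inputs used in [1], to leading order in $\ln N$. Theorem 2 gives, for every rule, the exact performance limit of a class of low-memory algorithms that contains both methods of [1]. Theorem 3 shows that the hard phase of this class has width at most $\pi\ln2$ for every noiseless threshold rule, and that majority rules approach this value. With log-concave noise the width remains bounded. These comparisons hold rule by rule, however small or unevenly distributed the couplings are.

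The lower bound adapts the information-complexity method for set disjointness and planted streaming problems [12,13]. In memory bounds for learning, such as [14], the patterns arrive one at a time; here the genes do. The constant $\pi\ln 2$ comes from a sharp inequality for the most influential input of a threshold function (Theorem 8). With an unspecified constant, that inequality follows from work of Keller and Klein [15]. It is related to, but does not settle, the conjecture that the Fourier weight of a threshold function on levels zero and one is at least $2/\pi$; see [16].

Section II defines the problem and Sec. III the algorithms. Section IV states the results and gives examples. The proofs are in Sec. V, and Sec. VI discusses what remains open.

## II. The network inference problem

The inputs $x_j^\mu$, with $j=1,\dots,N$ and $\mu=1,\dots,M$, are independent and uniform on $\{\pm1\}$. We call $X_j=(x_j^1,\dots,x_j^M)$ the *row* of gene $j$. The regulators $i_1,\dots,i_k$ are distinct genes chosen uniformly at random.

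A *rule* is a function $f:\{\pm1\}^k\to[0,1]$ that depends on each of its arguments. Given the inputs, the outputs $y^\mu\in\{\pm1\}$ are independent, with
$$\mathbb P(y^\mu=+1)=f(x_{i_1}^\mu,\dots,x_{i_k}^\mu).$$
They form the output row $Y$. The task is to find the set of regulators.

A *threshold rule* has the form
$$y=\operatorname{sign}\Big(\sum_{a=1}^kJ_ax_a-\theta+\eta\Big),\tag{1}$$
with real $J_a$ and $\theta$, and independent noise $\eta$. It is *noiseless* if $\eta=0$; we then assume that the argument never vanishes. The generator of [1] has $J_a\in\{\pm1,\pm2\}$, $\theta=0$ and Gaussian $\eta$.

Entropies and mutual informations are in nats and refer to one pattern, with $x_1,\dots,x_k$ denoting the values of the regulators. A hat indicates the empirical version. For $T\subset[k]=\{1,\dots,k\}$ and $a\notin T$, put
$$I_a(T)=I(x_a;y\mid x_T)=\ln2-H(x_a\mid x_T,y).$$
The second form shows that $I_a(T)$ is nondecreasing in $T$. With $1/0=\infty$, define
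$$\alpha_{\rm pair}=\max_a\frac1{I_a(\emptyset)},\qquad
\alpha_{\rm scan}=\max_{T\subsetneq[k]}\ \min_{a\notin T}\frac1{I_a(T)},\qquad
\alpha_{\rm opt}=\max_{T\subsetneq[k]}\frac{k-|T|}{I(x_{T^c};y\mid x_T)}.\tag{2}$$

We write $H(q)$ for the binary entropy. A $\pm1$ variable with mean $t$ has entropy $\ln2-\psi(t)$, where
$$\psi(t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)},\qquad \frac{t^2}2\le\psi(t)\le\frac{t^2}2+\frac{t^4}5 .\tag{3}$$
The upper bound uses $\psi(1)=\ln2<0.7$. Throughout, $C$ denotes absolute constants.

## III. Inference algorithms

### A. Relevance networks

A pair method ranks gene $j$ by a function of the $2\times2$ table of counts of $(x_j^\mu,y^\mu)$. The correlation coefficient and the empirical mutual information are the usual choices.

### B. Belief propagation and scanning algorithms

A **scanning algorithm** has a register of $R$ bits and makes $P$ sweeps through the genes $1,\dots,N$. At gene $j$ it replaces the register by an arbitrary function of the current register, the sweep number, $j$, $X_j$, $Y$ and a random seed. The seed is independent of the data and may be arbitrarily long. The output is a list of at most $R$ genes, read from the final register. Computing time is unrestricted, and the algorithm may know the rule.

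BP exchanges $2MN$ messages, but it fits into a small register. In the Gaussian form used in [1], the message from pattern $\mu$ to gene $j$ involves the other genes only through the two sums
$$\sum_{i=1}^N x_i^\mu\langle J_i\rangle_{i\to\mu},\qquad
\sum_{i=1}^N\big(\langle J_i^2\rangle_{i\to\mu}-\langle J_i\rangle_{i\to\mu}^2\big),\tag{4}$$
from which gene $j$ subtracts its own terms.

Consider parallel updates, with or without damping. By induction, all messages of gene $j$ at iteration $t$ are functions of $X_j$, $Y$, the random initialisation, and the earlier values of the sums (4), the temperature and the diluting field. Only these global quantities need to be stored, since a gene can recompute its messages whenever it is visited. Temperature and field may be adapted using $O(M)$ further sums over genes per iteration. A last sweep collects the $L$ best-ranked genes.

Thus $t$ iterations in $b$-bit arithmetic give a scanning algorithm with $P=O(t)$ and $R=O(Mtb+L(b+\ln N))$. In particular, $PR=N^{o(1)}$ whenever $M,t,b,L=N^{o(1)}$. A pair method needs a single sweep.

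### C. Successive selection

Given a set $U$ of accepted genes, assign to each $j\notin U$ the score
$$\sigma_j(U)=M\big[\ln2-\hat H(x_j\mid x_U,y)\big]=\max_Q\sum_\mu\ln\big[2Q(x_j^\mu\mid x_U^\mu,y^\mu)\big],\tag{5}$$
where $Q$ runs over all conditional probability tables.

Start with $U=\emptyset$. In each sweep find the gene with the highest score. Accept it if the score exceeds $\ln N+\sqrt{\ln N}$, and stop otherwise. Stop in any case after $\lfloor\ln N\rfloor$ sweeps. This variant of the forward phase of [5] uses neither the rule nor $k$. For $M=O(\ln N)$ it is a scanning algorithm with $PR=O(\ln^3N)$.

## IV. Thresholds for artificial data

### A. Main results

In the first two statements, $k$, $f$ and $\alpha$ are fixed, $M=\lfloor\alpha\ln N\rfloor$, and $N\to\infty$. "With high probability" means with probability tending to one. The first statement is essentially known [2–4]; we include a short proof.

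**Proposition 1.**

(a) If $\alpha>\alpha_{\rm pair}$, ranking by empirical mutual information puts the regulators first with high probability. If $\alpha<\alpha_{\rm pair}$, then with high probability some regulator has the same table of counts as $N^{\Omega(1)}$ non-regulators.

(b) If $\alpha>\alpha_{\rm opt}$, exhaustive search over sets of $k$ genes finds the regulators with high probability. If $\alpha<\alpha_{\rm opt}$, no estimator does so, even if it knows $f$.

Define $T(\alpha)\subset[k]$ by starting from $T=\emptyset$ and adding any $a$ with $\alpha I_a(T)>1$, for as long as this is possible. By monotonicity of $I_a$, the order does not matter. Call $\alpha$ *regular* if it differs from the finitely many numbers $1/I_a(T)$. For regular $\alpha$, we have $T(\alpha)=[k]$ exactly when $\alpha>\alpha_{\rm scan}$.

**Theorem 2.** For every rule and every regular $\alpha$:

(a) With high probability, successive selection outputs exactly $\{i_a:a\in T(\alpha)\}$, in $O(N\ln N)$ arithmetic operations.

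(b) There is $\delta>0$ such that, for every scanning algorithm with $PR\le N^\delta$, the output list with high probability contains no $i_a$ with $a\notin T(\alpha)$.

Successive selection therefore has precision one and recall $|T(\alpha)|/k$. No algorithm in the class achieves a higher recall, even by accepting $N^{o(1)}$ false positives. Complete reconstruction has the hard phase $\alpha_{\rm opt}<\alpha<\alpha_{\rm scan}$. The next theorem bounds its width.

**Theorem 3.**

(a) Every noiseless threshold rule satisfies
$$\alpha_{\rm scan}\le\pi\ln2\cdot\alpha_{\rm opt}.$$
The supremum of $\alpha_{\rm scan}/\alpha_{\rm opt}$ over all $k$ and all such rules equals $\pi\ln2$.

(b) Every threshold rule whose noise has a log-concave density satisfies $\alpha_{\rm scan}\le C\alpha_{\rm opt}$. The constant does not depend on $k$, the couplings, the threshold or the noise law.

For fixed $k$, exhaustive search takes polynomial time. The upper bound in (a) persists for growing $k$, where this is no longer so.

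**Corollary 4.** Fix $\varepsilon\in(0,1)$ and let $K=o(\sqrt{\ln N})$. There is an algorithm, given only $K$, $\varepsilon$ and the data, which uses $MN^{1+o(1)}$ operations and has the following property. Uniformly over noiseless threshold rules with $k\le K$, it finds exactly the regulators with high probability whenever
$$M\ge(1+\varepsilon)\,\pi\ln2\cdot\alpha_{\rm opt}\ln N.$$
No estimator succeeds with high probability if $M\le(1-\varepsilon)\alpha_{\rm opt}\ln N$.

### B. Examples

For two noiseless rules of the type used in [1], Eq. (2) gives:

| Couplings | $\alpha_{\rm pair}$ | $\alpha_{\rm scan}$ | $\alpha_{\rm opt}$ |
|---|---|---|---|
| $(1,1,1)$ | 7.64 | 7.64 | 4.33 |
| $(2,1,1,1)$ | 31.7 | 10.5 | 7.96 |

Whenever all $|J_a|$ are equal, symmetry and monotonicity give $\alpha_{\rm scan}=\alpha_{\rm pair}$. At finite connectivity, any leading-order advantage of BP over pair correlations must therefore come from unequal couplings.

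These are asymptotic statements, and corrections can be large at moderate $N$. For the first rule and $N=600$, the leading terms $\alpha_{\rm scan}\ln N$ and $\alpha_{\rm opt}\ln N$ are about 49 and 28, while [1] reports success of BP with 35 patterns on one sample.

*Pair methods can be exponentially worse.* Let $k\ge2$, $J=(k-1,1,\dots,1)$ and $\theta=-1$. Then $y=+1$ exactly when $x_1=+1$ or all other inputs are $+1$. The event $y=-1$ determines $x_1$, and the event $\{x_1=-1,y=+1\}$ determines all inputs. Hence $\alpha_{\rm scan}\le2^k/\ln2$. On the other hand, with $q=\mathbb P(y=+1)$, the $\chi^2$ bound
$$I(x_S;y)\le\frac{\operatorname{Var}\mathbb E[f\mid x_S]}{q(1-q)}\tag{6}$$
gives $I_2(\emptyset)\le\frac{16}3\,4^{-k}$. Thus $\alpha_{\rm pair}\ge2^{k-3}\alpha_{\rm scan}$.

*Some condition on the noise is necessary.* Take the AND of $k$ inputs and flip its output with probability $1/4$. This is of the form (1), with a noise that takes three values. By (6), $\alpha_{\rm scan}\ge\frac34\,4^k$. Every denominator in the formula for $\alpha_{\rm opt}$ is at least $2^{1-k}\psi(1/2)$, so $\alpha_{\rm opt}\le4k2^k$. The ratio is unbounded.

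## V. Analysis of the algorithmic performance

### A. What can be found

For $a\notin T$, let
$$\Lambda_a=\prod_{\mu=1}^M2\,\mathbb P(x_a^\mu\mid x_T^\mu,y^\mu).\tag{7}$$
This is the conditional density of the row of regulator $a$ with respect to the uniform law, evaluated at that row.

**Lemma 5.** For every rule and $|\lambda|\le\frac12$,
$$\mathbb E\Lambda_a^\lambda\le\exp\{(\lambda+4\lambda^2)MI_a(T)\}.$$

*Proof.* Let $t=\mathbb E[x_a\mid x_T,y]$ and $Z=\ln(1+tx_a)$. Then $\mathbb EZ=\mathbb E\psi(t)=I_a(T)$. Given $t$, the variable $e^Z$ takes each value $u=1\pm t$ with probability $u/2$.

Apply the inequality $v\ln^2v\le(v-1)^2$ with $v=u$ if $u\ge1$, and with $v=\sqrt u$ if $u<1$. This gives $u\,e^{|\ln u|/2}\ln^2u\le4(u-1)^2$ on $(0,2]$. Hence
$$\mathbb E[Z^2e^{|Z|/2}]\le4\mathbb Et^2\le8I_a(T).$$
Now use $e^{\lambda Z}\le1+\lambda Z+\frac12\lambda^2Z^2e^{|Z|/2}$ and independence of the patterns. ∎

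**Lemma 6.** Fix $k$ and let $M=O(\ln N)$. With high probability, for every $T\subset[k]$ and every set $D$ of $s\le k$ non-regulators,
$$M\big[s\ln2-\hat H(x_D\mid x_T,y)\big]\le s\ln N+\sqrt{\ln N}.$$

*Proof.* The left side is the logarithm of $\prod_\mu2^sQ(x_D^\mu\mid x_T^\mu,y^\mu)$, where $Q$ is the empirical table. For each fixed table this product has mean one. There are $e^{O(\ln\ln N)}$ possible empirical tables, $2^k$ sets $T$, and at most $N^s$ sets $D$ of size $s$. Markov's inequality and a union bound finish the proof. ∎

*Proof of Theorem 2(a).* By Lemma 6, no non-regulator is accepted as long as $U$ consists of regulators. If $U=\{i_b:b\in T\}$, the law of large numbers gives $\sigma_{i_a}(U)/\ln N\to\alpha I_a(T)$ in probability. There are finitely many pairs $(a,T)$. With high probability the algorithm therefore follows the construction of $T(\alpha)$, and stops after at most $k+1$ sweeps. ∎

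*Proof of Proposition 1.* (a) The positive part follows from Lemma 6 with $T=\emptyset$ and the law of large numbers. For the negative part, condition on $Y$ and on the row of a regulator $a$ with $\alpha I_a(\emptyset)<1$. At least $(M+1)^{-4}e^{M\hat H(x_a\mid y)}$ rows have the same table of counts. Each non-regulator independently has such a row with probability at least $N^{-\alpha I_a(\emptyset)-o(1)}$, which proves the claim.

(b) Choose the set $U$ of $k$ genes that minimises $\hat H(y\mid x_U)$. Suppose $U$ consists of the regulators in $T$ and $s=k-|T|\ge1$ other genes. Lemma 6 gives
$$M\hat H(y\mid x_U)\ge M\hat H(y\mid x_T)-s\ln N-\sqrt{\ln N}.$$
This exceeds the value for the true set by $[\alpha I(x_{T^c};y\mid x_T)-s-o(1)]\ln N$, which is positive for $\alpha>\alpha_{\rm opt}$.

Conversely, reveal the regulators in $T$. The remaining set is uniform among $\binom{N-k+s}s$ possibilities, and the data carry at most $MI(x_{T^c};y\mid x_T)$ nats about it. By Fano's inequality, the success probability is at most
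$$\frac{MI(x_{T^c};y\mid x_T)+\ln2}{s\ln((N-k)/k)}.\tag{8}$$
Take $T$ attaining $\alpha_{\rm opt}$. ∎

### B. What no scanning algorithm can find

The following bound implies Theorem 2(b), on taking $T=T(\alpha)$. It is uniform in the rule, so it also applies for $k=N^{o(1)}$.

**Proposition 7.** Let $0<\delta\le\frac14$ and $T\subset[k]$. Suppose that $MI_a(T)\le(1-4\delta)\ln N$ for all $a\notin T$. A scanning algorithm with $PR\le N^\delta$ lists some $i_a$ with $a\notin T$ with probability at most $Ck^2N^{-\delta^2/16}$.

*Proof.* We may assume $k\le N/2$. Write $S=[k]\setminus T$.

*Two experiments.* Draw the regulator rows $\xi_1,\dots,\xi_k$ and the output $Y$. Independently draw the positions $i_1,\dots,i_k$ and uniform background rows $Z_1,\dots,Z_N$.

In the real experiment $\mathbb P$, row $Z_{i_a}$ is replaced by $\xi_a$ for every $a$. In the null experiment $\mathbb P_0$, this is done only for $a\in T$. Let $W$ consist of $Y$, the seed and $(i_a,\xi_a)_{a\in T}$.

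Divide the genes into $B=\lceil N^\delta\rceil$ consecutive blocks whose sizes differ by at most one. Let $\tau$ record the register at the end of every block in every sweep. It has $PRB$ bits and determines the output. Under $\mathbb P_0$ and given $W$, the three objects $\tau$, $i_S$ and $\xi_S$ are independent. The output therefore contains a member of $i_S$ with $\mathbb P_0$-probability at most $kR/(N-k)$.

It remains to bound the total variation distance $\Delta$ between the two laws of $(W,i_S,\xi_S,\tau)$.

*Factorisation.* Given $W$, prescribing $\tau$ imposes a separate condition on the rows of each block: in each sweep, the block must turn the recorded incoming register into the recorded outgoing one. Under $\mathbb P_0$, different blocks thus remain independent given $(W,\tau)$. For $j\notin i_T$, put
$$\rho_j(\xi)=2^M\,\mathbb P_0(Z_j=\xi\mid W,\tau).$$

For given $W,i_S,\xi_S$, the real law of $\tau$ is its null law conditioned on $Z_{i_a}=\xi_a$ for all $a\in S$. If the positions $i_S$ lie in distinct blocks, Bayes' formula shows that the likelihood ratio of the two experiments is $\prod_{a\in S}\rho_{i_a}(\xi_a)$. Two of these positions share a block with probability at most $Ck^2/B$. Since $(1-\prod_a\rho_a)_+\le\sum_a(1-\rho_a)_+$,
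$$\Delta\le\frac{Ck^2}B+\sum_{a\in S}\mathbb E_0\big(1-\rho_{i_a}(\xi_a)\big)_+ .\tag{9}$$
Only the marginal law of each hidden row enters this bound. Their joint dependence has dropped out.

*Information in the register.* The background rows are independent given $W$, so under $\mathbb P_0$,
$$\sum_{j\notin i_T}I(Z_j;\tau\mid W)\le H(\tau\mid W)\le PRB\ln2,$$
and this holds for each value of $W$. Use $\rho\ln\rho-\rho+1\ge\frac12(1-\rho)_+^2$ and average over the uniform position $i_a$. We obtain
$$\mathbb E_0\Big[2^{-M}\sum_\xi\big(1-\rho_{i_a}(\xi)\big)_+^2\Big]\le\frac{2PRB\ln2}{N-k}\le CN^{2\delta-1}.\tag{10}$$

*Change of measure.* Given $W$, the row $\xi_a$ has density (7) with respect to the uniform law. Lemma 5 with $\lambda=\delta/8$ gives
$$\mathbb P_0(\Lambda_a>N^{1-3\delta})\le N^{-\delta^2/16}.$$
On the complementary event, apply the Cauchy–Schwarz inequality and (10):
$$\mathbb E_0\big(1-\rho_{i_a}(\xi_a)\big)_+\le N^{-\delta^2/16}+\big(CN^{1-3\delta}N^{2\delta-1}\big)^{1/2}.$$
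Substitution in (9) completes the proof. ∎

### C. Noiseless rules: the strongest input

We now show that the strongest of $n$ inputs carries a fixed fraction of the average information per input, even when all the others are unknown.

**Theorem 8.** Let $f$ be the indicator of $\{w\cdot x>\theta\}$ on the uniform cube $\{\pm1\}^n$, where $w_1\ge\dots\ge w_n\ge0$. Put $q=\mathbb Ef$ and $a_i=\mathbb E[fx_i]$. Then
$$\sqrt n\,a_1\ge G(q):=\sqrt{\frac{2\,q(1-q)H(q)}{\pi\ln2}}.\tag{11}$$
Consequently, $y=2f-1$ satisfies $H(y)\le\pi\ln2\cdot n\,I(x_1;y)$.

*Proof.* The case of constant $f$ is trivial. Otherwise, (3) gives
$$I(x_1;y)=q\,\psi\Big(\frac{a_1}q\Big)+(1-q)\,\psi\Big(\frac{a_1}{1-q}\Big)\ge\frac{a_1^2}{2q(1-q)},\tag{12}$$
so the last assertion follows from (11).

Replacing $f(x)$ by $1-f(-x)$ if necessary, assume $2^{-n}\le q\le\frac12$. For $n=1$, (11) reads $\frac12\ge(2\pi)^{-1/2}$. So let $n\ge2$, and write
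$$m=n-1,\qquad V=x_1+\dots+x_m,\qquad A=\sqrt{2/\pi}.$$

**Step 1: eliminating the couplings.** Exchanging $x_1$ and $x_i$ shows that $a_1\ge a_i$. We may assume $w_1>w_n$, because small changes of $\theta$ and $w_1$ can be made without changing $f$.

Let $g$ be the nondecreasing $[0,1]$-valued function of $V+x_n/2$ that has mean $q$ and is fractional on at most one level. Since $V$ moves in steps of two, both $V$ and $V+x_n$ are nondecreasing functions of $V+x_n/2$. Among $[0,1]$-valued functions of mean $q$, therefore, $g$ has the largest correlation with $V+x_n$. Likewise, $f$ has the largest correlation with $w\cdot x$. Hence
$$0\le\mathbb E\big[(f-g)\big(w\cdot x-w_n(V+x_n)\big)\big]=\sum_{i\le m}(w_i-w_n)\Big(a_i-\frac{\mathbb E[gV]}m\Big).$$
It follows that $a_1\ge\mathbb E[gV]/m$.

As $q\le\frac12$, there is a value $s\ge0$ of $V$ such that $g=1$ on $\{V>s\}$ and $g=0$ on $\{V<s\}$. Then $\mathbb E[gV]=sq+\mathbb E(V-s)_+$. It suffices to prove
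$$zq+\gamma\ge G(q),\qquad\text{where}\quad z=\frac{\sqrt n}m\,s,\quad\gamma=\frac{\sqrt n}m\,\mathbb E(V-s)_+ .\tag{13}$$

**Step 2: upper bounds for $G$.** For $0<q\le\frac12$,
$$2G(q)\le A\,[1-0.86(1-2q)^2],\tag{14}$$
$$G(q)\le q+0.075,\qquad G(q)\le1.4q+0.026,\tag{15}$$
$$G(q)^2\le q^2\,[\ln(1/q)+0.53].\tag{16}$$

For (14), put $t=1-2q$. By (3), $4G^2\le A^2(1-t^2)(1-t^2/(2\ln2))$. Now bound the geometric mean by the arithmetic mean.

For (15), note that $G$ is concave, being a geometric mean of concave functions. Its tangent at $q=0.17$ has slope $0.991\ldots$ and intercept $0.0745\ldots$. Its tangent at $q=0.078$ has slope $1.395\ldots$ and intercept $0.0256\ldots$.

For (16), put $L=\ln(1/q)$ and use $H(q)\le q(L+1)$ and $2/(\pi\ln2)<0.92$. It remains to check
$$0.08L+0.92(L+1)e^{-L}\ge0.39 .$$
For $L\le1$ the second term suffices. For $L\ge1$ the left side is convex. At $L=3.8$ it exceeds $0.402$ and its derivative lies in $(0,0.002)$, so the tangent there proves the bound.

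**Step 3: binomial estimates.** Let
$$p_m(t)=\frac{2^{-m}\,m!}{\Gamma(\frac{m+t}2+1)\,\Gamma(\frac{m-t}2+1)},$$
which equals $\mathbb P(V=t)$ at the values of $V$. We have $p_{m+2}(0)/p_m(0)=(m+1)/(m+2)$. For $m\ge1$ this implies that $(m+\frac35)p_m(0)^2$ does not increase when $m$ grows by two. Its limit is $A^2$, so
$$p_m(0)\ge A\,(m+\tfrac35)^{-1/2}.\tag{17}$$

The product formula for $\Gamma$ gives $p_m(t)/p_m(0)=\prod_{j\ge1}(1-t^2/(m+2j)^2)$. For $|t|\le m$ we deduce
$$\frac{p_m(t)}{p_m(0)}\ge1-\frac{t^2}{2(m+1)},\qquad
\frac{p_m(t)}{p_m(0)}\ge\exp\Big\{-(m+1)\,\psi\Big(\frac t{m+1}\Big)\Big\}.\tag{18}$$
The first bound uses $\sum_j(m+2j)^{-2}\le1/(2m+2)$. For the second, the function $v\mapsto-\ln(1-t^2/v^2)$ is convex. Its sum over $v=m+2j$ is thus at most half its integral over $[m+1,\infty)$, and this half equals $(m+1)\psi(t/(m+1))$.

**Step 4: the last level, $s=m$.** Here $z=\sqrt n$. Since $q\ge2^{-n}$ and $n\ge n\ln2+0.53$ for $n\ge2$, (16) gives (13). From now on, $s\le m-2$.

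**Step 5: the centre, $z\le1.4$.** We first show that
$$2\gamma+z\ge A\,\Pi(z),\qquad\Pi(z)=1+\frac{z^2}2-\frac{z^4}{24}.\tag{19}$$
On the values of $V$, compare the even functions
$$e(t)=\mathbb E|V-t|,\qquad d(t)=\frac A{\sqrt{n-2/5}}\Big[m+\frac{t^2}2-\frac{t^2(t^2-4)}{24n}\Big].$$
Their second differences with step two are $4p_m(t)$ and $4A(n-\frac25)^{-1/2}(1-t^2/(2n))$. By (17) and (18), $e-d$ is discretely convex. Its minimum is therefore at $t=0$ for even $m$, and at $t=\pm1$ for odd $m$.

For even $m$, we have $e(0)=mp_m(0)\ge d(0)$. For odd $m$, we have $e(1)=np_n(0)\ge An(n+\frac35)^{-1/2}\ge d(1)$. The last inequality holds because, for $n\ge3$,
$$\big(n+\tfrac35\big)\big(n-\tfrac12+\tfrac1{8n}\big)^2\le\big(n+\tfrac35\big)\big(n^2-n+\tfrac12\big)\le n^2\big(n-\tfrac25\big).$$

Thus $e(s)\ge d(s)$. Now $2\gamma+z=\sqrt n\,e(s)/m$. With $\nu=1/n$ this gives
$$2\gamma+z\ge\frac A{\sqrt{1-2\nu/5}}\Big[1+\frac{z^2}2(1-\nu)\Big(1+\frac\nu3\Big)-\frac{z^4}{24}(1-\nu)^3\Big].$$
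The bracket is at least $\Pi(z)-\nu E$, where $E=z^2(2+\nu)/6-z^4(1-\nu)/8$.

We claim that $E\le\Pi(z)/5$. For $n\ge5$,
$$\frac{\Pi(z)}5-E\ge\frac15-\frac4{15}z^2+\frac{11}{120}z^4>0,$$
since the discriminant in $z^2$ is negative. For $n=3,4$, the condition $s\le m-2$ gives $z^2\le\frac49$, and then $E<\frac15\le\Pi(z)/5$. As $1-\nu/5\ge\sqrt{1-2\nu/5}$, (19) follows.

If $z\le1$, put $t=1-2q$. Then (19) gives
$$2(zq+\gamma)\ge A+\tfrac{11}{24}Az^2-zt\ge A(1-0.86t^2),$$
because $4\cdot\frac{11}{24}\cdot0.86\,A^2>1$. Together with (14), this proves (13).

On $[1,1.4]$ the function $(A\Pi(z)-z)/2$ is convex. At $1.4$ it has value $0.02604\ldots$ and derivative $-0.1239\ldots$. For $1\le z\le1.4$ we thus have $\gamma\ge0.026+0.1225(1.4-z)$. So $zq+\gamma$ is at least a convex combination of the two linear functions in (15), which proves (13).

**Step 6: the tail, $z>1.4$.** Together with $s\le m-2$, this forces $m\ge5$.

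Multiply the relation $(m+t)p_m(t)=(m-t+2)p_m(t-2)$ by $v^2-sv-m-1$, where $v=t-s-1$, and sum over the values $t>s$. Shifting the index on the right gives
$$\mathbb E(V-s)_+^3-(s^2+3m)\,\mathbb E(V-s)_+=-\tfrac12(m^2-s^2)\,p_m(s).$$
We have $(V-s)_+^3\ge4(V-s)_+$ and $(m^2-s^2)p_m(s)=m(m-1)p_{m-2}(s)$. Therefore
$$\mathbb E(V-s)_+\ge\frac{m(m-1)\,p_{m-2}(s)}{2(s^2+3m-4)}.$$

Put $r=m-1\ge4$ and $u=s^2/r$. Then $z^2=u-u/m^2$, and $1.96\le u\le r-1$. Applying (17) and (18) to $p_{m-2}$, and then (3), we get
$$\gamma\ge\frac A{2(u+3)}\sqrt{\frac{r+2}{r-2/5}}\ \exp\Big\{-\frac u2-\frac{u^2}{5r}\Big\}.$$
The logarithm of the square root is at least $1.2/(r+0.8)\ge1/r$. Also $u/m^2\le u/(5r)$. Hence
$$\begin{aligned}\ln\gamma+z^2&\ge\ln\frac A2+\frac u2-\ln(u+3)-\frac1r\Big(\frac{u(u+1)}5-1\Big)\\
&\ge\ln\frac A2+\Big[0.3u-\ln(u+3)+\frac1{u+1}\Big].\end{aligned}$$
The second line uses $u(u+1)>5$ and $r\ge u+1$.

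The last bracket is convex in $u$. At $u=2.2$ it has value $-0.6761\ldots$ and derivative $0.0100\ldots$, so it exceeds $-0.68$ for $u\ge1.96$. Since $\ln(A/2)>-0.92$, we conclude that $z^2\ge-1.6-\ln\gamma$.

Finally, let $b=\gamma/q$. Using $b^2\ge0.6b-0.09$ and $3.4b-\ln b\ge1+\ln3.4$,
$$(z+b)^2\ge\ln\frac1q-1.6-\ln b+2.8b+b^2\ge\ln\frac1q-0.69+\ln3.4>\ln\frac1q+0.53 .$$
Now (16) gives (13). ∎

### D. Noisy rules

The distribution function $F$ of a log-concave density is log-concave, and so is $1-F$ [17]. This is all we use about the noise.

**Lemma 9.** Let $F$ be such a function, let $w_1\ge\dots\ge w_n\ge0$, and let $\mathbb P(y=+1\mid x)=f(x)=F(w\cdot x)$ on the uniform cube. Then $I(x;y)\le Cn\,I(x_1;y)$.

*Proof.* Assume that $f$ is not constant. After changing the signs of $x$ and $y$ if necessary, $q=\mathbb Ef\le\frac12$. Put $b_i=\mathbb E[fx_i]/q$. As before, $0\le b_i\le b_1=:b\le1$. Let $\beta=\sqrt n\,b$. By (12), it suffices to prove $I(x;y)\le Cq\beta^2$.

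We use the bound
$$\mathbb P\big(v\cdot x\ge\tfrac12\|v\|_2\big)\ge\tfrac3{32},\tag{20}$$
valid for every $v$. It follows from symmetry, the Paley–Zygmund inequality and $\mathbb E(v\cdot x)^4\le3\|v\|_2^4$.

*Case $\beta\ge0.01$.* We have $I(x;y)\le\mathbb E[f\ln(f/q)]+q$. Jensen's inequality under the density $f/q$ gives
$$\mathbb E[f\ln f]\le q\ln F\Big(\sum_i w_ib_i\Big)\le q\ln F(b\|w\|_1).$$
Since $q\ge F(b\|w\|_1)\,\mathbb P(w\cdot x\ge b\|w\|_1)$, it follows that
$$I(x;y)\le q-q\ln\mathbb P(w\cdot x\ge b\|w\|_1).$$

Following the block argument of [18], split the coordinates into at most $8\beta^2+1$ groups, each of size at most $\max\{1,\lfloor1/(4b^2)\rfloor\}$. For each group $D$, the event $w_D\cdot x_D\ge b\|w_D\|_1$ has probability at least $3/32$. This is clear for singletons, and follows from (20) and Cauchy–Schwarz otherwise. By independence,
$$I(x;y)\le q\big[1+(8\beta^2+1)\ln\tfrac{32}3\big]\le Cq\beta^2.$$

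*Case $\beta<0.01$.* Rescale $F$ and $w$ so that $\|w\|_2=1$, and put $X=w\cdot x$. By monotonicity of $F$,
$$\mathbb E\big[|X|\,|F(X)-F(0)|\big]=\mathbb E[XF(X)]=q\sum_iw_ib_i\le q\beta .$$
With (20), this gives $F(\frac12)-F(-\frac12)\le22q\beta$. Splitting according to whether $|X|\le\frac12$ then gives $|q-F(0)|\le24q\beta$. In particular, $F(-\frac12)\ge q/2$ and $F(\frac12)\le3q/2\le\frac34$.

For $t\ge0$, concavity of $\ln F$ and of $\ln(1-F)$ yields
$$\ln\frac{F(t)}{F(0)}\le2t\ln\frac{F(0)}{F(-1/2)}\le88\beta t,$$
$$F(0)-F(-t)\le\ln\frac{1-F(-t)}{1-F(0)}\le2t\ln\frac{1-F(0)}{1-F(1/2)}\le176\,q\beta t.$$
Thus $|F(t)-F(0)|\le Cq\beta|t|e^{|t|}$ for all real $t$. Since $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$, we obtain $\operatorname{Var}f\le Cq^2\beta^2$. The bound (6) completes the proof. ∎

### E. The width of the hard phase

*Proof of Theorem 3.* Changing signs of inputs, assume that all $J_a$ are positive. Fix $T\subsetneq[k]$, and let $a$ have the largest coupling outside $T$. For each value of $x_T$, the remaining inputs obey a threshold rule with the same couplings and a shifted threshold. The strongest input is $a$ in every one of these rules.

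Apply Theorem 8 and average over $x_T$:
$$I(x_{T^c};y\mid x_T)\le\pi\ln2\cdot(k-|T|)\,I_a(T).$$
By (2), this is the inequality in (a). The same argument with Lemma 9 proves (b).

For sharpness, take the majority of an odd number $k$ of inputs. Here $I_a(T)$ depends only on $|T|$ and is nondecreasing in it. By the chain rule, $I(x_{T^c};y\mid x_T)$ is the sum of the last $k-|T|$ terms of a nondecreasing sequence of $k$ terms with total $\ln2$. Hence $\alpha_{\rm opt}=k/\ln2$. Moreover,
$$\alpha_{\rm scan}=\frac1{I_1(\emptyset)}=\frac1{\psi(p_{k-1}(0))}\sim\pi k .$$
The ratio tends to $\pi\ln2$. ∎

*Proof of Corollary 4.* There are $2^{O(K^2)}=N^{o(1)}$ Boolean threshold functions of $K$ inputs, including those with irrelevant inputs. They correspond to the cells of an arrangement of $2^K$ hyperplanes in $\mathbb R^{K+1}$. They can be listed in time $2^{O(K^2)}$ by adding the hyperplanes one at a time and solving linear programs.

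Run successive selection for at most $K$ sweeps, with two changes:

- The acceptance level is $(1+\varepsilon/2)\ln N$.
- The maximum in (5) runs only over the conditional laws of $x_{|U|+1}$ given $(x_1,\dots,x_{|U|},y)$ under these functions. Undefined entries are set to $\frac12$.

The cost is $MN^{1+o(1)}$. As in Lemma 6, the probability that a non-regulator passes the test for some set of regulators $U$ is at most $2^{O(K^2)}N^{-\varepsilon/2}\to0$.

By Theorem 3(a), for each $T\subsetneq[k]$ there is $a\notin T$ with $MI_a(T)\ge(1+\varepsilon)\ln N$. The family of functions is closed under permutations of the inputs, so the score of $i_a$ is at least $\ln\Lambda_a$. Put $\kappa=\varepsilon/(2+2\varepsilon)$. Lemma 5 with $\lambda=-\kappa/8$ shows that this score fails the test with probability at most
$$\mathbb P\big(\ln\Lambda_a\le(1-\kappa)MI_a(T)\big)\le N^{-\kappa^2/16}.$$
A union bound over the $2^k$ sets $T$ shows that all regulators are accepted with high probability. The converse follows from (8). ∎

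## VI. Conclusion and outlook

For independent unbiased inputs and finite connectivity, the collective effect available to low-memory algorithms has a simple description. Regulators already found make the others easier to see, and new regulators can be added only one at a time. No choice of temperature or diluting field takes BP further within $N^{o(1)}$ iterations and bits of precision. This mechanism can save an exponential factor over pair correlations. For noiseless threshold rules it comes within the sharp factor $\pi\ln2$ of optimal inference.

Three limitations remain. First, we have shown that successive selection attains $\alpha_{\rm scan}$ and that BP cannot beat it. We have not shown that BP attains it. The lower bound concerns scanning algorithms and says nothing about general polynomial-time computation.

Second, the constant for noisy rules has not been optimised. We do not know whether $\pi\ln2$ is also correct for Gaussian noise.

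Finally, real transcription factors are correlated. Proposition 7 uses independence of the background rows, and Theorem 8 uses the uniform law of the regulators. It is open how wide the hard phase becomes under a given amount of coregulation.
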